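\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Soft}{\mathsf{S}}
\newcommand{\Clip}{\mathsf{C}}
\newcommand{\Ts}{\Theta^*}
\newcommand{\Th}{\widehat{\Theta}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\nuc}[1]{\|#1\|_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lip}{lip}

\title{Estimation of (near) low-rank matrices\\ without the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

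\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a (near) low-rank matrix $\Ts\in\R^{k\times p}$
from $N$ linear observations with noise variance $\nu^2$. If the
observation operator has restricted curvature $\kappa$ and restricted
smoothness $L$, a theorem of Negahban and Wainwright bounds the squared
Frobenius error of nuclear norm regularization by a multiple of
$\frac{L}{\kappa}\cdot\frac{\nu^2r(k+p)}{\kappa N}$ at rank $r$. We remove
the factor $L/\kappa$. For every operator with restricted strong convexity
of sufficiently high order, a polynomial-time correction of their
estimator attains the optimal rate $\frac{\nu^2r(k+p)}{\kappa N}$, for
arbitrary singular values and most singular vectors. The key fact is that
restricted strong convexity alone guarantees a linear debiasing map with
optimal noise level. We also show that no regularization parameter gives
this rate without the correction, and we give low-degree evidence that no
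efficient method attains it for all singular vectors.
\end{abstract}

\section{Introduction}

When a regression problem has more unknowns than observations, the
least-squares loss is flat in many directions. Error bounds then rest on
the curvature that survives along structured directions, such as sparse
vectors or low-rank matrices. Two numbers describe this curvature: a lower
bound $\kappa$ and an upper bound $L$. They are comparable for idealized
random projections, but far apart when the covariates are strongly
correlated. Extra curvature can only add information, so the best
achievable error does not deteriorate as $L$ grows. The guarantees for
convex relaxations do deteriorate, because the regularization has to
dominate the noise in the most strongly measured directions.

In this paper, we address this gap for low-rank matrix estimation. Write
$d=k+p$. The main theorem of Negahban and Wainwright~\cite{NW} shows that,
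under restricted strong convexity (RSC), nuclear norm regularization has
Frobenius error $O(\lambda_N\sqrt r/\kappa)$ once $\lambda_N$ dominates
the noise. With $\lambda_N\asymp\nu\sqrt{Ld/N}$, the squared error is of
order $\nu^2Lrd/(\kappa^2N)$. Cand\`es and Plan~\cite{CP11}, Rohde and
Tsybakov~\cite{RT} and Koltchinskii et al.~\cite{KLT} proved oracle
inequalities and lower bounds that settle the rate when $L\asymp\kappa$,
and Xia~\cite{Xia} treated the operator norm for isotropic designs with
$N\gtrsim r^2d$. Recent work of Zhang~\cite{Zhang} and of McRae and
Zhang~\cite{MZ} determines sharp restricted isometry thresholds for errors
of order $\lambda_N\sqrt r$. Iterative hard thresholding~\cite{JTK} allows
any ratio $L/\kappa$, given curvature at rank $(L/\kappa)^2r$, but its
error bound grows with this ratio. The efficient methods known to us that
avoid the loss need more: $N\ge kp$, so that ordinary least squares is
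available; large non-zero singular values, as for non-convex
penalties~\cite{GG}; or a design covariance that is known or accurately
estimable, as in work on sparse regression by Javanmard and
Montanari~\cite{JM18}. For sparse vectors, a loss of this kind is believed
to be unavoidable in the worst case~\cite{ZWJ,KKMR}.

Our main result (Theorem~\ref{ThmMain}) is a polynomial-time estimator with
squared error $O(\nu^2rd/(\kappa N))$. It applies to a fixed operator,
with no model for how that operator was generated, and allows $N\ll kp$
and arbitrary singular values. The rate contains neither $L$ nor a
logarithm, and the theorem controls every singular value of the error.
These gains have a price. We require Gaussian noise and comparable
dimensions $k$ and $p$. We require RSC at order $(L/\kappa)^2r$ up to
logarithms, although for signals of bounded strength $L$ plays no role at
all. Finally, the bound holds for most singular vectors rather than all of
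them; Proposition~\ref{PropLowDeg} gives evidence that efficient methods
cannot avoid this restriction. The idea of randomizing the signal in order
to handle a fixed design is familiar from sparse
regression~\cite{CP09,CMS}.

The estimator adds a linear function of the residuals to a pilot estimate.
This device comes from the debiased Lasso~\cite{ZZ,JM14}; see~\cite{CLR}
for matrices, and~\cite{JM18} for thresholding after debiasing. Duality
turns a curvature condition into one contrast vector for each linear
functional, as in Juditsky and Nemirovski~\cite{JN}. The difficulty is to
choose these contrasts linearly in the functional, while keeping the noise
matrix small in operator norm. Proposition~\ref{PropZ} shows that RSC alone
permits such a choice.

Section~\ref{SecSetup} sets up the problem and defines the estimator.
Section~\ref{SecResults} states the results, and Section~\ref{SecProofs}
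proves them, with the longer lemmas deferred to the appendices.

\paragraph{Notation:} We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for
singular values, $\nuc M$, $\fro M$ and $\op M$ for the nuclear, Frobenius
and operator norms, and $\ip{\cdot}{\cdot}$ for the trace inner product.
The map $\Soft_\tau$ replaces each singular value $\sigma$ by
$(\sigma-\tau)_+$, and $\Clip_\tau(M)=M-\Soft_\tau(M)$. Both maps are
$1$-Lipschitz in Frobenius norm, and $\Clip_1(M)$ is a subgradient of the
nuclear norm at $\Soft_1(M)$. For a tensor $M$ and a set $I$ of its
indices, $\|M\|_{[I]}$ is the operator norm of the flattening whose rows
are indexed by $I$ and whose columns are indexed by the other indices.
Throughout, $k\ge p$, $d=k+p$ and $m=\lceil\log^3d\rceil$. All constants,
including those hidden in $\lesssim$, depend only on an upper bound for
$k/p$.

\section{Background and problem set-up}\label{SecSetup}

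\subsection{The observation model and its curvature}

We observe
\[
 y=\X(\Ts)+\varepsilon,\qquad [\X(\Theta)]_n=\ip{X_n}{\Theta},\qquad
 \varepsilon\sim N(0,\nu^2I_N),
\]
where $X_1,\dots,X_N\in\R^{k\times p}$ are fixed. We say that $\X$ satisfies
\emph{RSC with curvature $\kappa$ and order $s$}, for an integer
$1\le s\le p$, if
\begin{equation}\label{EqRSC}
 \fro\Delta\le\frac{\|\X(\Delta)\|_2}{\sqrt{\kappa N}}
 +\frac{\nuc\Delta}{\sqrt s}\qquad\text{for all }\Delta\in\R^{k\times p}.
\end{equation}
This is the form in which RSC is verified in~\cite[Proposition~1]{NW},
with $s\asymp N/d$. Let $L\ge\kappa$ be any number such that
$\|\X(\Delta)\|_2^2/N\le L\fro\Delta^2$ whenever $\rank(\Delta)\le s$, and
put
\[
 \rho=\frac L\kappa,\qquad \delta=\nu\sqrt{\frac d{\kappa N}},\qquad
 \A=\frac{\X}{\sqrt{\kappa N}}.
\]
The estimator studied in~\cite{NW} is
\begin{equation}\label{EqSDP}
 \Tt\in\arg\min_\Theta\Big\{\frac1{2N}\|y-\X(\Theta)\|_2^2
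 +\lambda_N\nuc\Theta\Big\}.
\end{equation}
For $\lambda_N=c_1\nu\sqrt{Ld/N}$ and $\rank(\Ts)=r\le cs$, their
Theorem~1 gives, with high probability,
\begin{equation}\label{EqOld}
 \fro{\Tt-\Ts}^2\lesssim\rho\,r\delta^2.
\end{equation}

\subsection{Typical singular vectors}

To give a meaning to ``most singular vectors'', we fix an arbitrary matrix
$\Theta^\circ$ and let
\begin{equation}\label{EqHaar}
 \Ts=O_1\Theta^\circ O_2^T,
\end{equation}
where $O_1\in SO(k)$ and $O_2\in SO(p)$ are Haar distributed, independent
of each other and of $\varepsilon$. Uniformly random singular subspaces
also appear in the random orthogonal model of~\cite{CR} and in the
simulations of~\cite{NW}. We assume that $k$ is even or
$\rank(\Theta^\circ)<k$. This makes the law of $\Ts$ symmetric, and
excludes only invertible matrices of odd order.

\subsection{The corrected estimator}\label{SecEst}

Given vectors $z_{ij}\in\R^N$, let $Z(M)=\sum_{i,j}M_{ij}z_{ij}$, and let
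$K=Z^*\A-I$. Thus $[K(\Delta)]_{ij}=\ip{K_{ij}}{\Delta}$, where
$K_{ij}=\A^*z_{ij}-e_ie_j^T$. We regard $Z$ as a tensor with indices
$(i,j,n)$, and $K$ as a tensor with entries $K_{iji'j'}=(K_{ij})_{i'j'}$.
Call $Z$ a \emph{debiasing map} if
\begin{subequations}\label{EqZ}
\begin{align}
 \max\{\|Z\|_{[i]},\|Z\|_{[j]}\}&\le3\sqrt d,&
 \|Z\|_{[ij]}&\le3\sqrt{d/m},\label{EqZa}\\
 \max\{\|K\|_{[i]},\|K\|_{[j]}\}&\le3d/\sqrt s,&
 \max\{\|K\|_{[ii']},\|K\|_{[ij']}\}&\le3d\sqrt{m/s}.\label{EqZb}
\end{align}
\end{subequations}
These are seven operator norm constraints on affine functions of $Z$, so
finding $Z$ is a semidefinite program of polynomial size. It does not
involve $y$. Given a debiasing map and a pilot estimate $\Theta_1$, we set
\begin{equation}\label{EqEst}
 \Th=\Soft_\gamma\Big(\Theta_1+
 Z^*\Big(\frac{y-\X(\Theta_1)}{\sqrt{\kappa N}}\Big)\Big),
 \qquad\gamma=c_3\delta.
\end{equation}
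The numbers $\nu$, $\kappa$, $s$ and $L$ are treated as known. The rank and
the singular values of $\Ts$ are not needed.

\section{Main results and some consequences}\label{SecResults}

We first state results for an arbitrary operator, and then turn to three
particular designs.

\subsection{Results for general model classes}

Our first result is deterministic and uses no upper bound on $\X$.

\begin{proposition}\label{PropZ}
If $\X$ satisfies~\eqref{EqRSC} and $m\le p$, then a debiasing map exists.
In fact, the constraints~\eqref{EqZ} can be met with $2$ in place of $3$.
\end{proposition}

\begin{theorem}\label{ThmMain}
There are constants $c_0,\dots,c_3$ with the following property. Let $\X$
satisfy~\eqref{EqRSC}, and let $\Ts$ follow the model~\eqref{EqHaar}. Let
$r\ge1$ be an integer with $r\ge\sum_j\min\{1,\sigma_j(\Ts)/\delta\}$, and
let $1\le t\le m$. Choose the pilot and a number $\mu$ in either of two
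ways:
\begin{enumerate}
\item[(a)] $\Theta_1=\Soft_{c_2\rho\delta}(\Tt)$ with
$\lambda_N=c_1\nu\sqrt{Ld/N}$, and $\mu=\rho$;
\item[(b)] $\Theta_1=0$, and $\mu=\max\{1,\op{\Ts}/\delta\}$.
\end{enumerate}
Suppose that
\begin{equation}\label{EqOrder}
 s\ge c_0\,t^2\mu^2(r+m)\log^2d.
\end{equation}
Then for any debiasing map, with probability at least $1-4e^{-t}$, the
estimator~\eqref{EqEst} satisfies
\begin{equation}\label{EqMain}
 \sigma_{2j-1}(\Th-\Ts)\le2\min\{\sigma_j(\Ts),\gamma\}
 \qquad\text{for all }j.
\end{equation}
In particular,
\begin{equation}\label{EqFro}
 \fro{\Th-\Ts}^2\le8\sum_j\min\Big\{\sigma_j^2(\Ts),\;
 c_3^2\,\frac{\nu^2d}{\kappa N}\Big\}.
\end{equation}
\end{theorem}

In part~(a), the condition number affects the order at which RSC is
needed, but not the error. Part~(b) does not involve $L$ anywhere. The
next two statements are the counterparts of Corollaries~1 and~2
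of~\cite{NW}.

\begin{corollary}[Exact low-rank recovery]\label{CorExact}
If $\rank(\Ts)\le r$, then under the conditions of Theorem~\ref{ThmMain}
and with the same probability,
\[
 \fro{\Th-\Ts}^2\lesssim\frac{\nu^2rd}{\kappa N}
 \qquad\text{and}\qquad
 \op{\Th-\Ts}^2\lesssim\frac{\nu^2d}{\kappa N}.
\]
\end{corollary}

\begin{corollary}[Near low-rank recovery]\label{CorNear}
Let $\sum_j\sigma_j(\Ts)^q\le R_q$ for some $q\in[0,1]$. Under the
conditions of Theorem~\ref{ThmMain} with $r=\lceil R_q\delta^{-q}\rceil$,
and with the same probability,
\[
 \fro{\Th-\Ts}^2\lesssim R_q\Big(\frac{\nu^2d}{\kappa N}\Big)^{1-q/2}.
\]
\end{corollary}

\noindent\textbf{Remarks:} The two Frobenius bounds improve those
of~\cite{NW} by factors of $\rho$ and $\rho^{1-q/2}$. The rate $r\delta^2$
cannot be improved under~\eqref{EqRSC}. Indeed, it is the minimax rate
when $\A$ is the identity~\cite{CP11}, and for that operator a random
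rotation of the data turns a guarantee under~\eqref{EqHaar} into a
worst-case guarantee.

If $r$ is known in part~(a), nothing need be lost on the exceptional
singular vectors. Project $\Th$ onto the Frobenius ball around $\Tt$ whose
radius is given by~\eqref{EqOld}. This ball contains $\Ts$ with high
probability. The projection therefore retains~\eqref{EqFro}, and it also
satisfies~\eqref{EqOld} for every fixed $O_1,O_2$.

\subsection{Results for specific model classes}

We begin with random projections whose covariance is unknown and
unstructured.

\begin{corollary}[Correlated projections]\label{CorGauss}
Let $X_1,\dots,X_N$ be i.i.d.\ $N(0,\Sigma)$ in $\R^{k\times p}$,
independent of $(\Ts,\varepsilon)$, with the eigenvalues of $\Sigma$ in a
known interval $[\kappa_0,\rho_0\kappa_0]$. Let $\Ts$
follow~\eqref{EqHaar} with rank at most $r$, and let $1\le t\le m$. For
suitable constants $C,C'$, suppose that
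$s=\lceil Ct^2\rho_0^2(r+m)\log^2d\rceil\le p$ and $N\ge C'\rho_0sd$. Then
the estimator with pilot~(a) satisfies
$\fro{\Th-\Ts}^2\lesssim\nu^2rd/(\kappa_0N)$ with probability at least
$1-6e^{-t}$.
\end{corollary}

Here $N$ can be far smaller than $kp$, in which case the sample covariance
is singular. Next we show that the factor $\rho$ in~\eqref{EqOld} belongs
to the estimator~\eqref{EqSDP} and not to its analysis, even for typical
singular vectors.

\begin{proposition}[Tuning does not suffice]\label{PropLasso}
Let $k=p$ be even, and let $\A$ multiply the first $k/2$ rows of a matrix
by $\sqrt\rho$ and leave the other rows unchanged. Suppose that
$\rho\ge64^2$ and $\rho^2r\le k$. Let $\Ts$ follow~\eqref{EqHaar}, with $r$
non-zero singular values all equal to some
$\sigma\ge64\sqrt{k\rho}\,\delta$. Then with probability at least
$1-Ce^{-ck}$, we have $\fro{\Tt-\Ts}\ge\sqrt{\rho r}\,\delta/64$ for all
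$\lambda_N>0$ simultaneously.
\end{proposition}

Finally, we consider singular vectors that are aligned with a hidden weak
direction of the design. The construction adapts the negatively spiked
model that Kelner et al.~\cite{KKMR} use for sparse regression. Let $k=p$
and $\theta=uv^T$, where $u,v$ are independent uniform unit vectors. Fix
$\alpha\in(0,1/2]$, put $b^2=k/(100N)$, and suppose that
$b^2\le\alpha/4$. Under the law $\mathbb P$, given $\theta$, the $X_n$ are
i.i.d.\ $N(0,I-(1-\alpha)\theta\otimes\theta)$, and $y$ follows the
observation model with $\Ts=(b/\alpha)\theta$ and $\nu^2=1-b^2/\alpha$.
Under the law $\mathbb Q$, all entries of the data are i.i.d.\ $N(0,1)$.

\begin{proposition}[Worst-case singular vectors]\label{PropLowDeg}
Every polynomial $f$ of $(X_n,y_n)_{n\le N}$ with degree at most
$\min\{N,k^2/(150N)\}$ satisfies
$|\E_{\mathbb P}f-\E_{\mathbb Q}f|^2\le\operatorname{var}_{\mathbb Q}(f)$.
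\end{proposition}

\noindent\textbf{Remarks:} This design is of the type in
Corollary~\ref{CorGauss}, with $\kappa_0=1/\rho_0=\alpha$, and $\fro{\Ts}^2$
has the order of the bound~\eqref{EqOld}. An estimator with relative error
$1/10$, run on half of the data, would distinguish $\mathbb P$ from
$\mathbb Q$: along the estimated direction, the remaining $X_n$ have
variance at most $\alpha+0.01$ instead of $1$. The low-degree
heuristic~\cite{KWB} thus predicts that, for $N\le k^{2-c}$, no
polynomial-time method improves the order of~\eqref{EqOld} for \emph{all}
$\Ts$. This prediction is a conjecture; only the proposition is proved.

\section{Proofs}\label{SecProofs}

We give the main steps here. Lemmas~\ref{LemPisier}, \ref{LemPilot}
and~\ref{LemBias} and Propositions~\ref{PropLasso} and~\ref{PropLowDeg}
are proved in the appendices.

\subsection{Proof of Proposition~\ref{PropZ}}

Condition~\eqref{EqRSC} compares the support functions of two compact
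convex sets. It says that the Frobenius unit ball lies in the sum of
$\A^*(\{\|z\|_2\le1\})$ and the operator norm ball of radius $s^{-1/2}$.
Hence for every matrix $M$ there is $z\in\R^N$ with
\begin{equation}\label{EqDual}
 \|z\|_2\le\fro M,\qquad\op{\A^*z-M}\le\fro M/\sqrt s.
\end{equation}
We make this choice linear in two steps, starting with a few columns.

\begin{lemma}\label{LemBlock}
Let $\mathcal T$ be the space of matrices whose rows lie in a given
$m'$-dimensional subspace of $\R^p$, and let $(M_l)$ be an orthonormal
basis of $\mathcal T$. There is a linear map $Z:\mathcal T\to\R^N$ such
that, with $Y(M)=\A^*Z(M)-M$,
\begin{gather}
 \|Z(M)\|_2^2+\frac sp\fro{Y(M)}^2\le4\fro M^2
 \quad\text{for all }M\in\mathcal T,\label{EqBlockA}\\
 \Big\|\sum_lY(M_l)Y(M_l)^T\Big\|_{\mathrm{op}}
 +\Big\|\sum_lY(M_l)^TY(M_l)\Big\|_{\mathrm{op}}\le\frac{4km'}s.
 \label{EqBlockB}
\end{gather}
\end{lemma}

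\begin{proof}
Fix positive semidefinite matrices $P,P'$ of unit trace. Let $Z(M)$ be the
minimizer over $z$ of
\[
 \|z\|_2^2+\frac sp\fro Y^2+s\tr(PYY^T)+s\tr(P'Y^TY),\qquad Y=\A^*z-M.
\]
This is a quadratic form in $(z,M)$ that is strictly convex in $z$, so $Z$
is linear. At the vector in~\eqref{EqDual}, each of the four terms is at
most $\fro M^2$. Thus $Z$ satisfies~\eqref{EqBlockA}, and
\[
 \sum_l\big\{\tr(PY(M_l)Y(M_l)^T)+\tr(P'Y(M_l)^TY(M_l))\big\}\le4km'/s.
\]
The left side is convex in $Z$ and linear in $(P,P')$, and the maps
satisfying~\eqref{EqBlockA} form a compact convex set. By the minimax
theorem, one such map satisfies the last bound for all $(P,P')$. This
is~\eqref{EqBlockB}.
\end{proof}

Now take any orthonormal basis of $\R^p$, and express the index $j$ in this
basis; this changes none of the norms in~\eqref{EqZ}. Split the basis into
$\lceil p/m\rceil\le d/m$ groups of at most $m$ vectors. Apply
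Lemma~\ref{LemBlock} to each group, and extend $Z$ to $\R^{k\times p}$ by
linearity. By~\eqref{EqBlockA} and the Cauchy--Schwarz inequality over the
groups, $\|Z\|_{[ij]}\le2\sqrt{d/m}$. Applying~\eqref{EqBlockA} to
$xe_j^T$ for a unit vector $x$, and summing over $j$, gives
$\|Z\|_{[i]}^2\le4p$ and $\|K\|_{[i]}^2\le4p^2/s$. For vectors
$a_i\in\R^k$ and $b_j\in\R^p$ with
$\sum_i\|a_i\|_2^2=\sum_j\|b_j\|_2^2=1$, the bound~\eqref{EqBlockB} gives
\[
 \sum_{i,j}a_i^TK_{ij}b_j
 \le\sum_j\Big(\sum_i\|K_{ij}b_j\|_2^2\Big)^{1/2}
 \le2\sqrt{\frac{km}s}\sum_j\|b_j\|_2\le2\sqrt{\frac{kpm}s}.
\]
This bounds $\|K\|_{[ii']}$, and the same argument with $K_{ij}^T$ bounds
$\|K\|_{[ij']}$. So, whichever basis we start from, $Z$ belongs to the
compact convex set $\mathcal Z$ of maps that meet these five constraints
with constant $2$.

The two remaining norms are controlled by the $p\times p$ matrix
\[
 H(Z)_{jl}=\sum_i\Big\{\ip{z_{ij}}{z_{il}}
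 +\frac sp\ip{K_{ij}}{K_{il}}\Big\}.
\]
In the basis used for the construction, \eqref{EqBlockA} bounds its
diagonal entries by $4k$. Given $P\succeq0$ of unit trace, we can therefore
start from an eigenbasis of $P$ and obtain $Z\in\mathcal Z$ with
$\tr(PH(Z))\le4k$. This quantity is convex in $Z$ and linear in $P$. A
second use of the minimax theorem gives $Z\in\mathcal Z$ with
$\op{H(Z)}\le4k$. Hence $\|Z\|_{[j]}^2\le4k$ and $\|K\|_{[j]}^2\le4kp/s$.
\qed

\subsection{Proof of Theorem~\ref{ThmMain}}\label{SecProofMain}

We measure all matrices in units of $\delta$. The data become
$\A\Ts+w$, where $w=g/\sqrt d$ and $g\sim N(0,I_N)$, and $\Tt$ minimizes
\[
 \tfrac12\|w-\A(\Theta-\Ts)\|_2^2+\lambda\nuc\Theta,
 \qquad\lambda=c_1\sqrt\rho.
\]
Fix a singular value decomposition of $\Theta^\circ$, and write accordingly
$\Ts=\sum_j\sigma_ju_jv_j^T=\Theta_0+T$. Here $\Theta_0$ consists of the
first $r$ terms, and $U,V$ denote the matrices of its singular vectors. The
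choice of $r$ gives
\begin{equation}\label{EqTail}
 \op T\le1,\qquad\nuc T\le r,\qquad\fro T^2\le r.
\end{equation}

All randomness is carried by $\omega=(O_1,O_2,g)$. A tangent vector
$h=(A,B,g')$, with $A,B$ antisymmetric, generates the curve
$\omega_u=(e^{uA}O_1,e^{uB}O_2,g+ug')$. We give it the squared length
$|h|^2=d\fro A^2+d\fro B^2+\|g'\|_2^2$, and write $\partial_h$ for the
derivative along this curve. With $[M]=AM-MB$, we have
$\partial_h\Ts=[\Ts]$ and $\partial_hT=[T]$. A Lipschitz matrix-valued
function $f$ is differentiable almost everywhere, and there we put
\[
 \lip f=\sqrt d\,\sup_{|h|=1}\fro{\partial_hf}.
\]

Two symmetries preserve the law of $\omega$. A \emph{pair flip} changes the
signs of $u_j,v_j,u_l,v_l$ for two indices $j\ne l$; it fixes $\Theta_0$,
$T$ and $w$. The \emph{global flip} changes the signs of $g$ and of all
$u_j$, except $u_k$ when $k$ is odd; it negates $\Theta_0$, $T$ and $w$.

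Below, $G,G'$ denote independent matrices with i.i.d.\ $N(0,1/d)$ entries,
of the size required by the context, and $\E_h$ averages over a standard
Gaussian tangent vector. If $J$ is linear and $\fro{Jh}\le\ell|h|/\sqrt d$,
then the covariance of $Jh$ is dominated by that of $\ell G$. Hence
\begin{equation}\label{EqDom}
 \E_h\Nn(Jh)\le\ell\,\E\Nn(G)\qquad\text{for every seminorm }\Nn.
\end{equation}
Our basic tool is a version of the Maurey--Pisier
inequality~\cite{Pisier}.

\begin{lemma}\label{LemPisier}
For every Lipschitz matrix-valued $f$, seminorm $\Nn$ and $q\ge1$,
\[
 \|\Nn(f-\E f)\|_{L^q}\lesssim\sqrt q\,\|\E_h\Nn(\partial_hf)\|_{L^q}
 \le\sqrt q\,\|\lip f\|_{L^q}\,\E\Nn(G).
\]
\end{lemma}

The constraints~\eqref{EqZ} enter only through the next lemma. Put
$\eta=\sqrt{(r+m)/s}\,\log d$.

\begin{lemma}\label{LemChaos}
Every debiasing map satisfies $\op{Z^*w}\le C$ with probability at least
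$1-e^{-m}$. Moreover, $\E\op{K(GG'^T)}\lesssim\eta$ for
$G\in\R^{k\times r}$ and $G'\in\R^{p\times r}$.
\end{lemma}

\begin{proof}
We use~\cite[Theorems~2.4 and~2.5]{BLNH}, the latter of which rests
on~\cite{BBH}. Consider a $k\times p$ random matrix that is linear in each
of $a$ independent standard Gaussian vectors of dimension at most $d^2$.
Let $\sigma$ be the largest norm of a flattening of its coefficient tensor
that separates the two matrix indices. For $a=2$, its expected norm is
$O(\sigma\log d)$. For $a=1$, it is $O(\sigma+v\log^{3/2}d)$, where $v^2$
is the norm of the covariance of its entries.

The matrix $Z^*w$ depends on at most $kp$ Gaussian coordinates, and
\eqref{EqZa} gives $\sigma\le3$ and $v\le3/\sqrt m$. Its expected norm is
thus $O(1)$. The norm is a $v$-Lipschitz function of $g$, so Gaussian
concentration gives the first claim.

The coefficient tensor of $K(GG'^T)$ is $K\otimes I_r/d$. If the two
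Gaussian indices are on the same side, the flattening has norm
$\sqrt r\|K\|_{[i]}/d$ or $\sqrt r\|K\|_{[j]}/d$. If they are on opposite
sides, it has norm $\|K\|_{[ii']}/d$ or $\|K\|_{[ij']}/d$. Now
apply~\eqref{EqZb}.
\end{proof}

It remains to show that $K$ is as small on the error of the pilot as it is
on a Gaussian matrix of rank $r$. Let $\bar w$ be the Euclidean projection
of $w$ onto the symmetric convex set $\{x:\op{\A^*x}\le\lambda/2\}$. For
unit vectors $x,x'$, the variable $x^T(\A^*w)x'$ is Gaussian with variance
at most $\rho/d$. A union bound over $1/4$-nets of the two spheres shows
that $\bar w=w$ with probability at least $1-e^{-d}$, once $c_1$ is a large
enough constant.

\begin{lemma}\label{LemPilot}
In case~(a), the program~\eqref{EqSDP} with $\bar w$ in place of $w$ has a
unique solution. Its error $\bar\Delta$ is an odd function of $(\Ts,w)$, is
Lipschitz in $\omega$, and satisfies
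$\big\|\op{\bar\Delta}+\lip\bar\Delta\big\|_{L^{2t}}\lesssim\rho$.
\end{lemma}

\begin{lemma}\label{LemBias}
Let $\tau\ge4$, and let $E$ be an odd function of $(\Ts,w)$ that is
Lipschitz in $\omega$. Suppose that $\op E\le\tau/4$ and
$\|\lip E\|_{L^{2t}}\le\tau$. Then $\Delta=\Soft_\tau(\Ts+E)-\Ts$ satisfies
$\big\|\op{K\Delta}\big\|_{L^t}\lesssim t\eta\tau$.
\end{lemma}

In case~(a), take $\tau=c_2\rho$ and $E=\Clip_{\tau/4}(\bar\Delta)$. For
$c_2$ large, Lemma~\ref{LemPilot} verifies the hypotheses of
Lemma~\ref{LemBias}. By Markov's inequality, it also gives $E=\bar\Delta$
with probability at least $1-e^{-t}$. Therefore $\Theta_1-\Ts=\Delta$ with
probability at least $1-2e^{-t}$. In case~(b), take $\tau=4\mu$ and
$E=-\Ts$, so that $\Theta_1-\Ts=\Delta$ always. In both cases, when this
identity holds, the matrix thresholded in~\eqref{EqEst} equals
\[
 \Ts-K\Delta+Z^*w.
\]
Condition~\eqref{EqOrder} gives $t\eta\tau\lesssim1$. By
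Lemmas~\ref{LemChaos} and~\ref{LemBias} and Markov's inequality, this
matrix is within $\gamma/4$ of $\Ts$ in operator norm for $c_3$ large. The
total failure probability is at most $4e^{-t}$.

On this event, $\op{\Th-\Ts}\le5\gamma/4$, and by Weyl's inequality
$\rank(\Th)\le n:=\#\{j:\sigma_j>3\gamma/4\}$. The operator norm bound
gives~\eqref{EqMain} for $j\le n$. For $j>n$, we have
\[
 \sigma_{2j-1}(\Th-\Ts)\le\sigma_{n+j}(\Th-\Ts)\le\sigma_j\le\gamma.
\]
Summing the squares gives~\eqref{EqFro}. \qed

\subsection{Proof of Corollaries~\ref{CorExact}, \ref{CorNear}
and~\ref{CorGauss}}

The first is immediate. The second follows from
$\min\{1,\sigma/\delta\}\le(\sigma/\delta)^q$ and
$\min\{\sigma,\gamma\}^2\le\sigma^q\gamma^{2-q}$.

For the third, recall the matrix deviation
inequality~\cite[Section~9.1]{Vershynin}. If $W$ is a standard Gaussian
matrix with $N$ rows, then with probability at least $1-2e^{-d}$ the
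supremum of $|\,\|Wx\|_2-\sqrt N\|x\|_2|$ over a symmetric set is at most a
constant multiple of its Gaussian width plus $\sqrt d$ times its radius.
Apply this to the image under $\Sigma^{1/2}$ of
$\{\fro\Delta\le1,\ \nuc\Delta\le\sqrt s\}$. For all such $\Delta$,
\[
 \Big|\frac{\|\X(\Delta)\|_2}{\sqrt N}-\fro{\Sigma^{1/2}\Delta}\Big|
 \le C\sqrt{\frac{\rho_0\kappa_0sd}N}\le\frac{\sqrt{\kappa_0}}2.
\]
Since~\eqref{EqRSC} is trivial when $\nuc\Delta>\sqrt s\fro\Delta$, it holds
with $\kappa=\kappa_0/4$, and we may take $L=9\rho_0\kappa_0/4$. Now apply
Corollary~\ref{CorExact} conditionally on the design. \qed

\section{Discussion}

We have shown that restricted strong convexity supplies a computable linear
correction for nuclear norm regularization. For typical singular vectors,
this correction removes the condition number from the error. We do not know
whether the factor $\mu^2$ can also be removed from~\eqref{EqOrder}. One
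would like to apply the correction repeatedly, but this requires a
stability bound such as Lemma~\ref{LemPilot} for the corrected estimate
itself. Non-Gaussian noise and very unequal dimensions are also left open.

\appendix

\section{Proof of Lemma~\ref{LemPisier}}

The second inequality is~\eqref{EqDom}. Moments of a Gaussian seminorm
satisfy $(\E_h\Nn^q)^{1/q}\lesssim\sqrt q\,\E_h\Nn$, so for the first it
suffices to show that
\[
 \E\,\Nn(f-\E f)^q\le C^q\,\E\,\E_h\Nn(\partial_hf)^q.
\]
By the triangle inequality and Jensen's inequality, we may treat the three
coordinates of $\omega$ one at a time. For the Gaussian coordinate, this is
the Maurey--Pisier inequality~\cite[Theorem~2.2]{Pisier}, with $C=\pi/2$.

Consider $SO(k)$; the group $SO(p)$ is treated in the same way. Let
$J_l=e_{2l-1}e_{2l}^T-e_{2l}e_{2l-1}^T$ for $l\le k/2$, and let
$A_\vartheta=Q(\sum_l\vartheta_lJ_l)Q^T$, with $Q$ Haar on $O(k)$. There is
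a random vector $\vartheta$, independent of $Q$ and with entries in
$[-\pi,\pi]$, such that $e^{A_\vartheta}$ is Haar on $SO(k)$. Let $O$ be
an independent Haar rotation. Then $e^{A_\vartheta}O$ is an independent
copy of $O$, while for each $u$ the rotation $e^{uA_\vartheta}O$ is Haar
and independent of $A_\vartheta$. Integrating the derivative over
$u\in[0,1]$ and using Jensen's inequality gives
\[
 \E\,\Nn(f-\E f)^q\le\E\,n_O(\vartheta)^q,\qquad
 n_O(\vartheta):=\big(\E_Q\Nn(\partial_{A_\vartheta}f(O))^q\big)^{1/q}.
\]
The seminorm $n_O$ is invariant under permutations and sign changes of the
coordinates. Hence
\[
 \operatorname{avg}_l|\vartheta_l|\cdot n_O(\mathbf 1)\le n_O(\vartheta)
 \le\max_l|\vartheta_l|\cdot n_O(\mathbf 1).
\]
A standard Gaussian tangent vector $A$ also has the form $A_{\vartheta'}$,
with $\vartheta'$ independent of $Q$, and
\[
 \E\operatorname{avg}_l|\vartheta_l'|\ge\frac{\E\nuc A}k
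 \ge\frac{(\E\fro A)^2}{k\,\E\op A}\gtrsim1.
\]
Thus $n_O(\vartheta)\le\pi n_O(\mathbf 1)\lesssim
(\E_{\vartheta'}n_O(\vartheta')^q)^{1/q}$, as required. \qed

\section{Proof of Lemma~\ref{LemPilot}}

Write $\Lambda=\sqrt\rho$, so that $\lambda\asymp\Lambda$, and write
$\Clip=\Clip_1$. By~\eqref{EqOrder}, we have $\rho^2r\le s/c_0\le p/c_0$.
By~\eqref{EqRSC},
\begin{equation}\label{EqLower}
 \fro M\le2\|\A M\|_2\qquad\text{if }\rank(M)\le s/4.
\end{equation}
Splitting a singular value decomposition into consecutive groups of $s$
terms shows that every matrix satisfies
\begin{equation}\label{EqUpper}
 \|\A M\|_2\le\Lambda\big(\fro M+\nuc M/\sqrt s\big).
\end{equation}

In Steps~1 and~2, an \emph{instance} consists of any $\Theta_0$ of rank at
most $r$, any $T$ with $\nuc T\le r$ and $\fro T^2\le r$, and any $\bar w$
with $\op{\A^*\bar w}\le\lambda/2$. For a solution $\Tt$, put
$\Delta_0=\Tt-\Theta_0$ and $e=\bar w+\A T$. Optimality means that
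\begin{equation}\label{EqKKT}
 \A^*(e-\A\Delta_0)=\lambda\Gamma
 \quad\text{for a subgradient $\Gamma$ of $\nuc\cdot$ at $\Tt$}.
\end{equation}

\paragraph{Step 1: size and rank.} We first follow~\cite{NW}. Let
$\Delta=\Delta_0-T$, and write $\Delta=\Delta'+\Delta''$, where $\Delta''$
is the part with rows and columns orthogonal to those of $\Theta_0$. Then
$\rank(\Delta')\le2r$, and
$\nuc{\Theta_0+T}-\nuc{\Tt}\le2\nuc T+\nuc{\Delta'}-\nuc{\Delta''}$.
Comparing the objective at $\Tt$ and at $\Theta_0+T$ gives
\[
 \|\A\Delta\|_2^2+\lambda\nuc\Delta\le4\lambda\sqrt{2r}\fro\Delta+4\lambda r.
\]
With~\eqref{EqRSC}, this yields
$\fro{\Delta_0}+\|\A\Delta\|_2\lesssim\Lambda\sqrt r$.

Next we bound the rank, in the spirit of~\cite{BRT,McRae}. Let
$n=\min\{s,\rank(\Tt)\}$, and pair~\eqref{EqKKT} with the partial isometry
formed from the $n$ leading singular pairs of $\Tt$. This gives
$\lambda n\le\lambda n/2+\Lambda\sqrt n\|\A\Delta\|_2$, so that
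$n\lesssim\rho r$. For $c_0$ large, every solution thus has rank at most
$s/20$. All solutions have the same image under $\A$,
so~\eqref{EqLower} shows that the solution is unique. Oddness follows.

\paragraph{Step 2: comparing two instances.} Mark a second instance by
primes. Put $M=\Delta_0+\Gamma$ and
$D=\Clip(\Theta_0'+M)-\Clip(\Theta_0+M)$. We claim that
\begin{equation}\label{EqStable}
 \fro{\Delta_0'-\Delta_0}\lesssim\|e'-e\|_2+\Lambda\fro D.
\end{equation}
We have $\Soft_1(\Theta_0+M)=\Tt$ and $\Clip(\Theta_0+M)=\Gamma$. Hence
$\Theta^\flat:=\Soft_1(\Theta_0'+M)$ equals $\Theta_0'+\Delta_0-D$ and has
subgradient $\Gamma+D$. By interlacing, its rank is at most
$\rank(\Tt)+2r$. Thus $D$ and
$Q:=\Tt'-\Theta^\flat=\Delta_0'-\Delta_0+D$ both have rank at most $s/4$.
Monotonicity of subgradients and~\eqref{EqKKT} give
\[
 0\le\lambda\ip Q{\Gamma'-\Gamma-D}
 =\ip{\A Q}{e'-e+\A D}-\|\A Q\|_2^2-\lambda\ip QD.
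\]
By~\eqref{EqLower}, it follows that
$\|\A Q\|_2\le\|e'-e\|_2+(\Lambda+2\lambda)\fro D$, which
proves~\eqref{EqStable}. Since $\fro D\le\fro{\Theta_0'-\Theta_0}$, the
function $\Delta_0$ is Lipschitz in $\omega$.

\paragraph{Step 3: the derivative.} We need a bound that does not depend on
the size of $\Theta_0$. It comes from relative perturbation
theory~\cite{Li}: for invertible $P,P'$ and $W=\diag(P,P')$,
\begin{equation}\label{EqRel}
 \fro{\Clip(PYP'^T)-\Clip(Y)}\le2\big(\fro{W-I}+\fro{W^{-1}-I}\big).
\end{equation}
To verify this, let
$\mathbf Y=\left[\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right]$ and
$\mathbf Y'=W\mathbf YW^T$, and let $f$ be the projection of $\R$ onto
$[-1,1]$. We have
$\mathbf Y'-\mathbf Y=\mathbf Y'(I-W^{-T})+(W-I)\mathbf Y$. For eigenpairs
$(a,x)$ of $\mathbf Y$ and $(a',x')$ of $\mathbf Y'$, it follows that
\[
 x'^T\big(f(\mathbf Y')-f(\mathbf Y)\big)x
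 =\frac{f(a')-f(a)}{a'-a}
 \big\{a'\,x'^T(I-W^{-T})x+a\,x'^T(W-I)x\big\},
\]
where the quotient is read as zero if $a=a'$. The quotient is at most
$2/\max\{|a|,|a'|\}$. Summing squares over the two eigenbases
gives~\eqref{EqRel}.

Now move along $\omega_u$, and put $Y=\Theta_0+M$, $A_1=AUU^T$ and
$B_1=-VV^TB$. Then
\[
 \Theta_0(\omega_u)+M=(I+uA_1)Y(I+uB_1)-u(A_1M+MB_1)+O(u^2).
\]
Define
\[
 \phi=\Lambda+\op{\Delta_0^TU}+\op{\Delta_0V},\qquad
 \Xi=\Lambda\phi+\op{\Delta_0}.
\]
By~\eqref{EqRel}, we have $\fro D\lesssim\phi|uh|/\sqrt d+O(u^2)$. Also
$\nuc{[T]}\le(\fro A+\fro B)\fro T$, so~\eqref{EqTail} and~\eqref{EqUpper}
give $\lip e\lesssim\Lambda$. From~\eqref{EqStable} and the product rule,
\begin{equation}\label{EqLip}
 \lip\Delta_0\lesssim\Lambda\phi,\qquad
 \lip(\Delta_0^TU)+\lip(\Delta_0V)\lesssim\Xi,\qquad
 \lip(\log\Xi)\lesssim\Lambda.
\end{equation}

A real function $f$ with $\lip f\le\ell$ satisfies
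$\E e^{q(f-\E f)}\le e^{Cq^2\ell^2/d}$. This follows from the logarithmic
Sobolev inequalities for the Gaussian and for the rotation
groups~\cite[Chapter~5]{Meckes}. Taking $f=\log\Xi$ and using
$t\rho\le d$, we get $\|\Xi\|_{L^{2t}}\lesssim\E\Xi$. The global flip
gives $\E\Delta_0=0$, so Lemma~\ref{LemPisier} yields
$\E\op{\Delta_0}\lesssim\Lambda\E\phi$. Therefore
\begin{equation}\label{EqXi}
 \|\Xi\|_{L^{2t}}\lesssim\Lambda\,\E\phi.
\end{equation}
Since $\bar\Delta=\Delta_0-T$, it remains to prove that
$\E\phi\lesssim\Lambda$.

\paragraph{Step 4: leaving out one singular pair.} This step adapts the
leave-one-out method, as used for instance in~\cite{JM18}. Fix $j\le r$.
Let $\Delta_j$ and $M_j$ play the roles of $\Delta_0$ and $M$ for the
instance in which $\Theta_0$ is replaced by
$\Theta^{(j)}=\Theta_0-\sigma_ju_jv_j^T$ and $e$ is unchanged. Put
$M^\perp=(I-u_ju_j^T)M_j(I-v_jv_j^T)$. Then
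\[
 \Clip(\Theta_0+M^\perp)-\Clip(\Theta^{(j)}+M^\perp)
 =\min\{\sigma_j,1\}\,u_jv_j^T,
\]
and $\fro{M_j-M^\perp}\le2+\|\Delta_j^Tu_j\|_2+\|\Delta_jv_j\|_2$.
So~\eqref{EqStable} gives
\begin{equation}\label{EqLOO}
 \fro{\Delta_0-\Delta_j}\lesssim
 \Lambda\big(1+\|\Delta_j^Tu_j\|_2+\|\Delta_jv_j\|_2\big).
\end{equation}

Draw a uniform unit vector $u'$ orthogonal to $\{u_l:l\le r,\,l\ne j\}$.
Obtain $\omega'$ from $\omega$ by applying to $O_1$ the plane rotation that
takes $u_j$ to $u'$. This amounts to multiplying $O_1$ on the right by an
independent rotation, so $\omega'$ has the law of $\omega$. The matrix
$\Theta^{(j)}$ is unchanged. Let $u''$ be a unit vector in the plane of
rotation that is orthogonal to $u_j$; up to sign, it is uniform on the unit
sphere orthogonal to $U$. The change in $T$ has rank at most two and
Frobenius norm at most $2\|T^Tu''\|_2$. By~\eqref{EqStable},
$\fro{\Delta_j(\omega')-\Delta_j(\omega)}\lesssim\Lambda\|T^Tu''\|_2$.
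Using Step~1, we find
\[
 \E\|\Delta_j^Tu_j\|_2^2=\E\|\Delta_j(\omega')^Tu'\|_2^2
 \lesssim\frac{\E\fro{\Delta_j}^2+\rho\fro T^2}{k-r}
 \lesssim\frac{\rho r}d\le1.
\]
The same argument applies to $\Delta_jv_j$. Hence~\eqref{EqLOO} gives
$\E\|\Delta_0^Tu_j\|_2^2+\E\|\Delta_0v_j\|_2^2\lesssim\rho$.

\paragraph{Step 5: conclusion.} Consider the $r\times r$ matrix
$F=U^T\Delta_0\Delta_0^TU$. Pair flips show that $\E F$ is diagonal, so
Step~4 gives $\op{\E F}\lesssim\rho$. By~\eqref{EqLip},
$\lip F\lesssim\phi\,\Xi$. An $r\times r$ matrix $G$ has
$\E\op G\le2\sqrt{r/d}$. Apply Lemma~\ref{LemPisier} to $F$ and to its
counterpart for $V$, and then use~\eqref{EqXi}. This gives
\[
 \E\phi^2\lesssim\rho+\sqrt{r/d}\;\E[\phi\,\Xi]
 \lesssim\rho+\sqrt{\rho r/d}\;\E\phi^2.
\]
The variable $\phi$ is bounded by Step~1, and $\rho r/d\le1/c_0$. For $c_0$
large, the last term can be absorbed, leaving $\E\phi^2\lesssim\rho$. \qed

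\section{Proof of Lemma~\ref{LemBias}}

Divide all matrices by $\tau$, so that the threshold is one. Put $M=T+E$
and $Y=\Theta_0+M$. Then $\op M\le1/2$, and $\ell=1+\lip E$ satisfies
$\|\ell\|_{L^{2t}}\le2$. We show that each derivative of $\Delta$ is a sum
of products in which one factor is a centered Lipschitz function of
$\omega$. We then apply Lemma~\ref{LemPisier} twice.

\paragraph{The factors.} Define matrices with $r$ columns by
\[
 U_0=U,\qquad V_0=V,\qquad U_{j+1}=MV_j,\qquad V_{j+1}=M^TU_j.
\]
The product rule gives $\lip U_j+\lip V_j\lesssim(j+1)2^{-j}\ell$. For
$l\ge1$, let $U^{(l)}$ and $V^{(l)}$ collect the singular vectors of $\Ts$
with indices $lr+1,\dots,(l+1)r$, multiplied by $\sigma_{lr+1}$ and padded
with zero columns if necessary. Note that
$\sum_l\sigma_{lr+1}\le\op T+\nuc T/r\le1$. Call all the $U_j,U^{(l)}$
\emph{left factors}, and all the $V_j,V^{(l)}$ \emph{right factors}.

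Each column of a factor $F$ changes sign under some pair flip, so $\E F=0$.
Moreover $\sum_F\|\lip F\|_{L^{2t}}\lesssim1$. Define the seminorm
$\beta(F)=\E_G\op{K(FG^T)}$ on left factors, and
$\beta(F)=\E_G\op{K(GF^T)}$ on right factors. Lemmas~\ref{LemPisier}
and~\ref{LemChaos} give
\begin{equation}\label{EqBeta}
 \sum_F\|\beta(F)\|_{L^{2t}}\lesssim\sqrt t\,\eta.
\end{equation}

\paragraph{The derivative.} We claim that, for almost every $\omega$,
\begin{equation}\label{EqRep}
 \partial_h\Delta=\sum_{F\text{ left}}F(J_Fh)^T
 +\sum_{F\text{ right}}(J_Fh)F^T,
 \qquad\fro{J_Fh}\lesssim\frac{\ell|h|}{\sqrt d},
\end{equation}
where the maps $J_F$ are linear.

Let $\widehat U,\widehat V$ hold the singular vectors of $Y$ with singular
values at least one, and let $D$ be the diagonal matrix of these values.
The matrix $\widehat U-M\widehat VD^{-1}=\Theta_0\widehat VD^{-1}$ has norm
at most $3/2$, and its columns lie in the range of $U$. The analogous
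statement holds for $\widehat V$. Thus
\[
 \widehat U=Ua+M\widehat VD^{-1},\qquad
 \widehat V=Vb+M^T\widehat UD^{-1},\qquad\op a,\op b\le3/2.
\]
Substituting these identities into each other repeatedly gives
\begin{equation}\label{EqSeries}
 \widehat U=\sum_{j\ge0}U_ja_j,\qquad\widehat V=\sum_{j\ge0}V_jb_j,
 \qquad\op{a_j},\op{b_j}\le3/2.
\end{equation}
Write $\partial_h\Delta=Q+[\Soft_1(Y)-\Theta_0]-[T]$, where
$Q=\partial_h\Delta-[\Delta]$. We check that each of the three terms has
the form~\eqref{EqRep}.

For the first term, the curve $Y_u=e^{-uA}Y(\omega_u)e^{uB}$ has derivative
$\partial_hE-[E]$ at zero, and $\Soft_1(Y_u)$ has derivative $Q$. Hence
$\fro Q\lesssim\ell|h|/\sqrt d$. The singular values of $Y$ outside $D$ are
strictly below one. For small $u$, the row and column spaces of
$\Soft_1(Y_u)$ therefore lie in subspaces at distance $O(u)$ from the
ranges of $\widehat V$ and $\widehat U$. Consequently
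$(I-\widehat U\widehat U^T)\Soft_1(Y_u)(I-\widehat V\widehat V^T)=O(u^2)$,
and so
\[
 Q=\widehat U(\widehat U^TQ)
 +\big((I-\widehat U\widehat U^T)Q\widehat V\big)\widehat V^T.
\]
Now insert~\eqref{EqSeries} for the outer factors.

For the second term, we have
\[
 \Soft_1(Y)-\Theta_0=-(I-\widehat U\widehat U^T)\Theta_0VV^T
 +\widehat U(M^T\widehat U-\widehat V)^T.
\]
Here $(I-\widehat U\widehat U^T)\Theta_0=(I-\widehat U\widehat U^T)(Y-M)$
has norm at most $3/2$, and $M^T\widehat U=\sum_jV_{j+1}a_j$. Thus
$\Soft_1(Y)-\Theta_0=\sum_jP_jV_j^T$ with $\op{P_j}\lesssim1$.
Symmetrically, it equals $\sum_jU_jP_j'^T$ with $\op{P_j'}\lesssim1$. Use
the first expansion for the product with $A$ on the left, and the second
for the product with $B$ on the right.

For the third term, $T$ has two expansions of the same kind, in the
$V^{(l)}$ and in the $U^{(l)}$, with coefficients of norm at most one. This
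proves~\eqref{EqRep}.

\paragraph{Conclusion.} By~\eqref{EqRep} and~\eqref{EqDom}, we have
$\E_h\op{K\partial_h\Delta}\lesssim\ell\sum_F\beta(F)$. The global flip
gives $\E\Delta=0$. Lemma~\ref{LemPisier}, H\"older's inequality
and~\eqref{EqBeta} now yield
\[
 \big\|\op{K\Delta}\big\|_{L^t}
 \lesssim\sqrt t\,\|\ell\|_{L^{2t}}\sum_F\|\beta(F)\|_{L^{2t}}
 \lesssim t\eta. \tag*{\qedsymbol}
\]

\section{Proof of Proposition~\ref{PropLasso}}

Use the units of Section~\ref{SecProofMain}, so that $\Ts=\sigma UV^T$ and
$w$ is a $k\times k$ matrix with $N(0,1/(2k))$ entries. Let the subscripts
$1$ and $2$ denote the two groups of rows. By concentration of measure,
with probability at least $1-Ce^{-ck}$,
\[
 \fro{w_1}\ge\sqrt k/4,\qquad\fro{w_2V}\le\sqrt r,\qquad
 \fro{U_2}\ge\sqrt r/2.
\]
For any $\lambda>0$, the error $\Delta=\Tt-\Ts$ satisfies
$\rho\Delta_1=\sqrt\rho\,w_1-\lambda\Gamma_1$ and
$\Delta_2=w_2-\lambda\Gamma_2$, where $\Gamma$ is a subgradient at $\Tt$.
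If $\lambda\le\sqrt\rho/8$, then
$\fro{\Delta_1}\ge\sqrt{k/\rho}/8\ge\sqrt{\rho r}/8$.

Now let $\lambda>\sqrt\rho/8$. We may assume that
$\fro\Delta\le\sqrt{\rho r}$, and hence that $\nuc\Delta\le\sigma r/64$.
Then
\[
 \ip\Gamma{\Ts}=\nuc{\Tt}-\ip\Gamma\Delta\ge\sigma r-2\nuc\Delta
 \ge\tfrac{31}{32}\sigma r,
\]
so that $\fro{\Gamma V-U}^2\le r/16$. It follows that
$\fro{\Gamma_2V}\ge\sqrt r/4$, and
$\fro{\Delta_2V}\ge(\sqrt\rho/32-1)\sqrt r\ge\sqrt{\rho r}/64$. \qed

\section{Proof of Proposition~\ref{PropLowDeg}}

Given $\theta$, each pair $(X_n,y_n)$ is Gaussian with covariance
$I+S_\theta$. On the plane spanned by $\theta$ and the response coordinate,
$S_\theta$ acts as
$S=\left[\begin{smallmatrix}\alpha-1&b\\b&0\end{smallmatrix}\right]$, and
it vanishes on the orthogonal complement. Note that $\op S<1$.

Let $\mathcal L_{\theta,j}$ be the Hermite component of degree $2j$ of the
likelihood ratio given $\theta$; the odd components vanish. Replacing
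$S_\theta$ by $uS_\theta$ is an Ornstein--Uhlenbeck smoothing, which
multiplies this component by $u^j$. A Gaussian integral therefore gives
\[
 \sum_{j\ge0}u^j\,\E_{\mathbb Q}[\mathcal L_{\theta,j}\mathcal L_{\theta',j}]
 =\det(I-uS_\theta S_{\theta'})^{-N/2}.
\]
Put $x=\ip\theta{\theta'}$. The non-zero eigenvalues of
$S_\theta S_{\theta'}$ are those of $(S\diag(x,1))^2$. They are the squares
of the roots $\zeta$ of $\zeta^2+(1-\alpha)x\zeta-b^2x=0$, so they have
modulus at most $2x^2+2b^2|x|$. For $1\le j\le N$, the coefficient of $u^j$
is thus at most
\[
 \binom{N+j-1}j(2x^2+2b^2|x|)^j
 \le\Big(\frac{8eN}j\Big)^j\big(x^{2j}+b^{2j}|x|^j\big).
\]
For independent $\theta,\theta'$, the variable $x$ is a product of two
independent coordinates of uniform unit vectors, so $\E|x|^j\le(j/k)^j$.
For $2j\le\min\{N,k^2/(150N)\}$, we conclude that
\[
 \E_{\mathbb Q}(\E_\theta\mathcal L_{\theta,j})^2
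 \le\Big(\frac{32eNj}{k^2}\Big)^j+\Big(\frac{8eNb^2}k\Big)^j
 \le2\cdot3^{-j}.
\]
These bounds sum to at most one over $j\ge1$, and the Cauchy--Schwarz
inequality completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{BBH} A.~Bandeira, M.~Boedihardjo and R.~van Handel. Matrix
concentration inequalities and free probability. \emph{Invent. Math.}, 2023.

\bibitem{BLNH} A.~Bandeira, K.~Lucca, P.~Nizi\'c-Nikolac and R.~van Handel.
Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

\bibitem{BRT} P.~Bickel, Y.~Ritov and A.~Tsybakov. Simultaneous analysis of
Lasso and Dantzig selector. \emph{Ann. Statist.}, 2009.

\bibitem{CLR} T.~Cai, T.~Liang and A.~Rakhlin. Geometric inference for
general high-dimensional linear inverse problems. \emph{Ann. Statist.}, 2016.

\bibitem{CP09} E.~Cand\`es and Y.~Plan. Near-ideal model selection by
$\ell_1$ minimization. \emph{Ann. Statist.}, 2009.

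\bibitem{CP11} E.~Cand\`es and Y.~Plan. Tight oracle bounds for low-rank
matrix recovery from a minimal number of random measurements.
arXiv:1001.0339.

\bibitem{CR} E.~Cand\`es and B.~Recht. Exact matrix completion via convex
optimization. \emph{Found. Comput. Math.}, 2009.

\bibitem{CMS} G.~Chandrasekaran, R.~Meka and K.~Stavropoulos. Sparse linear
regression is easy on random supports. Preprint, 2025.

\bibitem{GG} H.~Gui and Q.~Gu. Towards faster rates and oracle property for
low-rank matrix estimation. arXiv:1505.04780.

\bibitem{JTK} P.~Jain, A.~Tewari and P.~Kar. On iterative hard thresholding
methods for high-dimensional M-estimation. \emph{NIPS}, 2014.

\bibitem{JM14} A.~Javanmard and A.~Montanari. Confidence intervals and
hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn.
Res.}, 2014.

\bibitem{JM18} A.~Javanmard and A.~Montanari. Debiasing the Lasso: optimal
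sample size for Gaussian designs. \emph{Ann. Statist.}, 2018.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Accuracy guarantees for
$\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory}, 2011.

\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with
latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. \emph{COLT}, 2024.

\bibitem{KLT} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm
penalization and optimal rates for noisy low-rank matrix completion.
\emph{Ann. Statist.}, 2011.

\bibitem{KWB} D.~Kunisky, A.~Wein and A.~Bandeira. Notes on computational
hardness of hypothesis testing: predictions using the low-degree likelihood
ratio. arXiv:1907.11636.

\bibitem{Li} R.-C.~Li. Relative perturbation bounds for the unitary polar
factor. \emph{BIT}, 1997.

\bibitem{McRae} A.~McRae. Low solution rank of the matrix LASSO under RIP
with consequences for rank-constrained algorithms. arXiv:2404.12828.

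\bibitem{MZ} A.~McRae and R.~Y.~Zhang. Sharp recovery and landscape
guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

\bibitem{Meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical
Compact Groups}. Cambridge University Press, 2019.

\bibitem{NW} S.~Negahban and M.~Wainwright. Estimation of (near) low-rank
matrices with noise and high-dimensional scaling. \emph{Ann. Statist.},
2011. arXiv:0912.5100.

\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach
spaces. In \emph{Probability and Analysis}, Lecture Notes in Math.\ 1206,
1986.

\bibitem{RT} A.~Rohde and A.~Tsybakov. Estimation of high-dimensional
low-rank matrices. \emph{Ann. Statist.}, 2011.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Xia} D.~Xia. Optimal Schatten-$q$ and Ky-Fan-$k$ norm rate of low
rank matrix estimation. arXiv:1403.6499.

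\bibitem{ZZ} C.-H.~Zhang and S.~Zhang. Confidence intervals for low
dimensional parameters in high dimensional linear models. \emph{J. R.
Stat. Soc. B}, 2014.

\bibitem{Zhang} R.~Y.~Zhang. Sharp restricted isometry thresholds for global
minima of rank-restricted matrix LASSO. arXiv:2608.29018.

\bibitem{ZWJ} Y.~Zhang, M.~Wainwright and M.~Jordan. Lower bounds on the
performance of polynomial-time algorithms for sparse linear regression.
\emph{COLT}, 2014.

\end{thebibliography}
\end{document}
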